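\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},noitemsep}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Jcal}{\mathcal{J}}
\DeclareMathOperator{\Tr}{tr}
\let\div\relax
\DeclareMathOperator{\div}{div}

\begin{document}

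\title{Ergodic robust growth with stochastic factors:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Itkin, Koch, Larsson and Teichmann determined the best long-run growth rate that can be guaranteed knowing only the instantaneous covariance of the prices $X$, as a function of $X$ and a factor $Y$, and the ergodic density of $(X,Y)$. We give a short proof of their theorem that does not construct a worst-case model. Instead we add compactly supported divergence-free currents to a reversible diffusion, and one orthogonal decomposition shows that these models come arbitrarily close to the worst case. We use only part of the original regularity, integrability and recurrence hypotheses, along with two that the original argument uses implicitly: the state space is connected and the averaged covariance is $C^{2,\gamma}$. The formula for the growth rate turns out to hold even without modifying the covariance near the boundary. One assertion of the theorem needs a correction. The candidate optimal strategy attains the rate in every admissible model if and only if a certain integral, taken for granted in the original proof, exists for every admissible covariance. We show that this can fail.
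\end{abstract}

\section{Introduction}

An investor who wants wealth to grow as fast as possible, but knows the market only partially, faces the problem
\[
\sup_{\theta\in\Theta}\inf_{\P\in\Pi} g(\theta;\P).
\]
Here $g(\theta;\P)$ is the long-run growth rate of the strategy $\theta$ in the model $\P$. A model is a law for the prices $X$, with values in $E\subset\R^d$, and an untraded factor $Y$, with values in $D\subset\R^m$. The class $\Pi$ is described by two inputs: the instantaneous covariance $c_X(x,y)$ of $X$ and the ergodic density $p(x,y)$ of $(X,Y)$.

The question goes back to Fernholz \cite[Problems~3.1.7 \& 3.1.8]{F}. Kardaras \& Robertson \cite{KR} settled it for markets without a factor, in two steps. They first optimize over functionally generated portfolios $\nabla\phi(X)$, whose growth rate does not depend on the model. They then exhibit a worst-case model in which no strategy beats the best such portfolio.

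Itkin, Koch, Larsson \& Teichmann \cite[Theorem~5.1]{IKLT} added the factor, and found that the answer depends on the inputs only through the average $A(x)=\int_D c_Xp\,dy$. Most of their work goes into the worst-case model. They solve a degenerate elliptic equation in $y$ for each $x$ by a weighted Poincar\'e inequality, select the solutions measurably in $x$, and construct a diffusion with the resulting singular drift through generalized Dirichlet forms. To make it recurrent they allow $c_X$ to be modified for $x$ outside a compact set $K$, which enlarges the natural class $\Pi_0$ to a class $\Pi_K$. Binkert, Itkin, Mangers Bastian \& Teichmann \cite{BIMT} study a different problem, in which the drift of $Y$ is also known, and again build a worst-case model with generalized Dirichlet forms. We know of no other proof of the theorem of \cite{IKLT}.

Our starting point is that nearly worst-case models are enough. We perturb a reversible diffusion with density $p$ by a smooth, compactly supported, divergence-free vector field. The drift stays locally bounded, and a single energy estimate gives both non-explosion and invariance of $p$. The orthogonal complement of these perturbations consists exactly of the gradients $\nabla\phi(x)$, so the resulting upper bound meets the lower bound given by functionally generated portfolios. None of the machinery listed above is needed, and the formula for the robust growth rate comes out for $\Pi_0$ as well as for $\Pi_K$.

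We do not prove \cite[Theorem~5.1]{IKLT} word for word, because in that form it is false. Its proof uses three conditions that are not among its hypotheses. Two of them, that $E$ is connected and that $A\in C^{2,\gamma}$, are included in our assumptions, and neither can simply be dropped. The third is that a certain integral is not of the form $\infty-\infty$. We need it only for the final assertion, that the candidate strategy attains the robust rate in every model of $\Pi_K$, and we prove that it is \emph{equivalent} to that assertion. So, given the first two conditions, each assertion of the theorem is proved here in every case in which it is true.

Several ingredients are not new. The lower bound follows \cite{F,KR,IKLT}, and compactly supported generating functions are used for it in \cite{BIMT}. The least-squares description of the optimizer appears in \cite[Remark~1.8]{KR} and \cite[Lemma~3.5]{IL}. The rate in \cite{KR} is a Donsker--Varadhan functional, and writing such a functional as an infimum over divergence-free currents is familiar from level~2.5 large deviations \cite{BC}. Our construction of the diffusions is an elementary case of Stannat's approach to divergence-free perturbations \cite{S}, with cutoff functions used as in \cite[Section~1.6]{FOT} and \cite{GimT}. What we add is the observation that compactly supported currents already give the sharp bound, together with the correction.

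Section~\ref{sec:setup} states the problem, Section~\ref{sec:heur} explains the idea and Section~\ref{sec:assum} completes the list of assumptions. The results and the proof of the main theorem are in Section~\ref{sec:results}, followed by comments in Section~\ref{sec:disc} and two counterexamples in Section~\ref{sec:ex}. Appendix~\ref{app} proves the auxiliary results. The proof of the main theorem consists of Section~\ref{sec:main} and Appendix~\ref{app:main}; the material on counterexamples plays no part in it.

\section{Setup}\label{sec:setup}

We work in the framework of \cite{IKLT}. Let $E\subset\R^d$ and $D\subset\R^m$ be nonempty and open, let $F=E\times D$, and let $Z=(X,Y)$ be the coordinate process on $\Omega=C([0,\infty);F)$ with its right-continuous filtration. The inputs are a field $c_X:F\to\S^d_{++}$ of symmetric positive definite matrices and a probability density $p:F\to(0,\infty)$. Put
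\[
\mu(dz)=p(z)\,dz,\qquad A(x)=\int_D c_X(x,y)p(x,y)\,dy .
\]
Matrix divergences are taken row by row, H\"older conditions are local, and $U\Subset F$ means that $U$ has compact closure in $F$.

\begin{assum}[Regularity assumptions]\label{ass:reg}\leavevmode
\begin{enumerate}
\item $E$ and $D$ are connected.
\item $c_X$ and $p$ are locally Lipschitz on $F$, and $C^2$ in $x$ for each $y$.
\item $A$ is finite and belongs to $C^{2,\gamma}(E)$ for some $\gamma\in(0,1)$.
\end{enumerate}
\end{assum}

For a compact, possibly empty, set $K\subset E$, let $\Ccal_K$ be the set of locally Lipschitz $\tilde c:F\to\S^d_{++}$ with $\tilde c=c_X$ on $K\times D$ and $\int_D\tilde c\,p\,dy=A$ on $E$. These are the \emph{$K$-modifications} of $c_X$.

\begin{defn}[Admissible classes of measures]
For continuous $\tilde c:F\to\S^d_{++}$, let $\Pi(\tilde c)$ be the set of laws on $\Omega$ under which
\begin{enumerate}
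\item $X$ is a semimartingale with $\langle X\rangle=\int_0^\cdot\tilde c(Z_t)\,dt$;
\item $T^{-1}\int_0^Th(Z_t)\,dt\to\int_Fh\,d\mu$ a.s.\ for each locally bounded $h\in L^1(\mu)$;
\item the laws of $X_t$, $t\ge0$, are tight.
\end{enumerate}
Set $\Pi_0=\Pi(c_X)$ and $\Pi_K=\bigcup_{\tilde c\in\Ccal_K}\Pi(\tilde c)$, so that $\Pi_0\subset\Pi_K\subset\Pi_\emptyset$.
\end{defn}

Given a class $\Pi$, let $\Theta$ consist of the predictable processes that are $X$-integrable under all its members. Wealth, growth rate and robust growth rate are defined by
\begin{gather*}
\log V^\theta_T=\int_0^T\theta_t^\top dX_t-\frac12\int_0^T\theta_t^\top d\langle X\rangle_t\,\theta_t,\\
g(\theta;\P)=\sup\Big\{r\in\R:\lim_{T\to\infty}\P(T^{-1}\log V_T^\theta\ge r)=1\Big\},\qquad
\lambda_\Pi=\sup_{\theta\in\Theta}\inf_{\P\in\Pi}g(\theta;\P).
\end{gather*}
If $T^{-1}\log V^\theta_T$ converges in probability to a constant, that constant is $g(\theta;\P)$.

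For $\phi\in C^2(E)$ write $H_\phi=e^{-\phi}\nabla^2e^\phi=\nabla^2\phi+\nabla\phi\nabla\phi^\top$, and set
\[
\Dcal=\{\phi\in C^2(E):\Tr(AH_\phi)\in L^1(E)\},\qquad
\ell_X=\tfrac12(c_Xp)^{-1}\div_x(c_Xp).
\]
Finally, $\Hcal$ is the Hilbert space of measurable fields $\xi:F\to\R^d$ whose norm $\|\xi\|$ is finite for the inner product
\[
(\xi,\xi')_\Hcal=\int_F\xi^\top c_X\,\xi'\,p .
\]
A field that depends only on $x$ has $\|\xi\|^2=\int_E\xi^\top A\xi$.

\section{Heuristic argument}\label{sec:heur}

The strategy $\nabla\phi(X)$ should grow in every admissible model at the rate
\[
-\frac12\int_E\Tr(AH_\phi)=(\ell_X,\nabla\phi)_\Hcal-\frac12\|\nabla\phi\|^2 .
\]
This is largest when $\nabla\phi$ is the projection $\nabla\hat\phi$ of $\ell_X$ onto the gradients of functions of $x$, and the maximum is $\frac12\|\nabla\hat\phi\|^2$.

Now take the adversary's side. Call $J=(J_X,J_Y)\in C_c^\infty(F;\R^{d+m})$ a \emph{current} if $\div J=0$, and put
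\begin{equation}\label{eq:vartheta}
\vartheta^J=\ell_X+(c_Xp)^{-1}J_X .
\end{equation}
In a reversible diffusion with density $p$ and block diagonal covariance, $X$ has drift $c_X\ell_X$. Adding $J/p$ to the drift of $Z$ should preserve $p$, and it changes the drift of $X$ to $c_X\vartheta^J$. The best growth rate in that model is $\frac12\|\vartheta^J\|^2$.

The adversary can therefore remove from $\ell_X$, up to an arbitrarily small error, everything but the component $\xi$ orthogonal to all the fields $(c_Xp)^{-1}J_X$. Orthogonality says that $(\xi,0)$ annihilates all currents, so it is the gradient of a function on $F$. As the $y$-derivatives of this function vanish, it depends only on $x$. Thus $\xi=\nabla\hat\phi$ and the two bounds agree.

\section{Nondegeneracy assumptions}\label{sec:assum}

\begin{assum}[Nondegeneracy assumptions]\label{ass:nondeg}\leavevmode
\begin{enumerate}
\item\label{it:ell} $\|\ell_X\|<\infty$.
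\item\label{it:div} $\int_F(\div_x(c_X\ell_Xp))^+<\infty$.
\item\label{it:cut} There are $\varphi_n\in C_c^\infty(E)$ with $0\le\varphi_n\le1$, $\varphi_n\to1$ pointwise and $\|\nabla\varphi_n\|\to0$.
\end{enumerate}
\end{assum}

These are the parts of \cite[Assumption~4.1(iv)--(vi)]{IKLT} that concern $X$. The rest of that assumption postulates a covariance $c_Y$ for the factor with several special properties. For us the following choice, which is always available, will do. Fix a smooth $\rho:D\to[0,\infty)$ with compact sublevel sets, and $\beta\in C_c^\infty(\R)$ with $0\le\beta\le1$ and $\beta(0)=1$. Set
\[
c_Y=(1+|\nabla\rho|^2)^{-1}I_m,\qquad \chi_n(x,y)=\varphi_n(x)\beta(\rho(y)/n).
\]
Then $\chi_n\in C_c^\infty(F)$, $0\le\chi_n\le1$ and $\chi_n\to1$. If $\tilde c:F\to\S^d_{++}$ satisfies $\int_D\tilde c\,p\,dy\le A$ and $c=\mathrm{diag}(\tilde c,c_Y)$, then
\begin{equation}\label{eq:cutoff}
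\int_F\nabla\chi_n^\top c\,\nabla\chi_n\,p\le\|\nabla\varphi_n\|^2+n^{-2}\sup|\beta'|^2\longrightarrow0 .
\end{equation}

\section{Results}\label{sec:results}

Assumptions~\ref{ass:reg} and~\ref{ass:nondeg} are in force throughout this section and Appendix~\ref{app}.

\subsection{Main result}\label{sec:main}

\begin{thm}[Main result]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:nondeg} the following hold.
\begin{enumerate}
\item\label{it:min} The functional $\phi\mapsto\frac12\int_E\Tr(AH_\phi)$ has a minimizer $\hat\phi$ on $\Dcal$, unique up to an additive constant.
\item\label{it:value} For every compact $K\subset E$,
\[
\lambda_{\Pi_K}=\lambda_{\Pi_0}=\lambda:=\frac12\int_E\nabla\hat\phi^\top A\nabla\hat\phi<\infty .
\]
\item\label{it:attain} The strategy $\hat\theta=\nabla\hat\phi(X)$ has $g(\hat\theta;\P)=\lambda$ for all $\P\in\Pi(\tilde c)$, whenever $\tilde c\in\Ccal_\emptyset$ is such that
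\begin{equation}\label{eq:I}
\int_F\Tr(\tilde c\,H_{\hat\phi})\,d\mu\quad\text{exists in }[-\infty,\infty].\tag{I}
\end{equation}
Hence $\hat\theta$ is robust growth-optimal for $\Pi_K$ if every $\tilde c\in\Ccal_K$ satisfies \eqref{eq:I}, and for $\Pi_0$ if $c_X$ does.
\end{enumerate}
\end{thm}

The integral in \eqref{eq:I} is the one to which the ergodic property and Fubini's theorem are applied in \cite[(3.2)]{IKLT}. Section~\ref{sec:sharp} shows that its existence is necessary.

The key to the proof is the following decomposition. Define the subspaces
\[
\Jcal=\{(c_Xp)^{-1}J_X: J\text{ a current}\},\qquad
\Gcal=\{\nabla\phi:\phi\in W^{1,2}_{\rm loc}(E),\ \|\nabla\phi\|<\infty\}.
\]

\begin{lem}[Orthogonal decomposition]\label{lem:orth}
$\Jcal^\perp=\Gcal$ in $\Hcal$. In particular $\Gcal$ is closed and $\Hcal=\Gcal\oplus\overline\Jcal$.
\end{lem}

\begin{proof}
Recall de Rham's lemma \cite[Lemma~III.1.1]{G}: a locally integrable vector field on a domain integrates to zero against all smooth, compactly supported, divergence-free fields if and only if it is the gradient of some $u\in W^{1,1}_{\rm loc}$. A field $\xi\in\Hcal$ is locally square integrable, and it is orthogonal to $\Jcal$ exactly when $\int_F\xi^\top J_X=0$ for all currents. This is equivalent to $(\xi,0)=\nabla u$ for some $u$, necessarily in $W^{1,2}_{\rm loc}(F)$. Since $D$ is connected, $\nabla_yu=0$ means that $u$ is a function of $x$ alone.
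\end{proof}

\begin{prop}[Existence of optimizer]\label{prop:phi}
Let $\nabla\hat\phi$ be the orthogonal projection of $\ell_X$ onto $\Gcal$. Then $\hat\phi\in\Dcal$. Every $\phi\in\Dcal$ satisfies $\nabla\phi\in\Gcal$ and
\begin{equation}\label{eq:square}
-\frac12\int_E\Tr(AH_\phi)=\frac12\|\nabla\hat\phi\|^2-\frac12\|\nabla\phi-\nabla\hat\phi\|^2 .
\end{equation}
\end{prop}

The next result supplies the models. The main theorem needs it only for $\tilde c=c_X$.

\begin{prop}[Models with a given current]\label{prop:diff}
Let $\tilde c:F\to\S^d_{++}$ be locally Lipschitz with $\int_D\tilde c\,p\,dy\le A$, let $c=\mathrm{diag}(\tilde c,c_Y)$, and let $J$ be a current. The weak solution of
\begin{equation}\label{eq:sde}
dZ_t=b(Z_t)\,dt+c^{1/2}(Z_t)\,dW_t,\qquad b=\frac{\frac12\div(cp)+J}{p},\qquad Z_0\sim\mu,
\end{equation}
does not explode, and it is stationary and ergodic. Its law belongs to $\Pi(\tilde c)$.
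\end{prop}

In \eqref{eq:sde}, partial derivatives are set to zero where they do not exist, so $b$ is Borel and locally bounded. Both propositions are proved in Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~\ref{it:min} follows from Proposition~\ref{prop:phi} because $E$ is connected. Also $\lambda=\frac12\|\nabla\hat\phi\|^2<\infty$. Let $\Pi$ be $\Pi_0$ or $\Pi_K$.

\smallskip\noindent\emph{Upper bound.}
Fix a current $J$, and let $\P^J\in\Pi_0$ be the law of \eqref{eq:sde} with $\tilde c=c_X$. With $\vartheta_t=\vartheta^J(Z_t)$ as in \eqref{eq:vartheta}, we have $dX_t=c_X(Z_t)\vartheta_t\,dt+c_X^{1/2}(Z_t)\,dW^X_t$. Hence
\[
\log V^\vartheta=M+\tfrac12\langle M\rangle,\qquad M=\int_0^\cdot\vartheta_t^\top c_X^{1/2}(Z_t)\,dW_t^X .
\]
Stationarity gives $\E\langle M\rangle_T=T\|\vartheta^J\|^2$, so $M_T/T\to0$ in $L^2$. Ergodicity gives $\langle M\rangle_T/T\to\|\vartheta^J\|^2$. For any $\theta\in\Theta$, the ratio $V^\theta/V^\vartheta$ is the stochastic exponential of $\int_0^\cdot(\theta_t-\vartheta_t)^\top c_X^{1/2}(Z_t)\,dW^X_t$. It is a positive supermartingale, so $\P^J(V_T^\theta\ge e^{\varepsilon T}V^\vartheta_T)\le e^{-\varepsilon T}$ for all $\varepsilon>0$. Therefore $g(\theta;\P^J)\le\frac12\|\vartheta^J\|^2$.

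By Lemma~\ref{lem:orth}, $\nabla\hat\phi-\ell_X\in\overline\Jcal$. So $J$ can be chosen with $\vartheta^J$ arbitrarily close to $\nabla\hat\phi$ in $\Hcal$, and $\lambda_\Pi\le\lambda$ follows.

\smallskip\noindent\emph{Lower bound.}
For $\phi\in C^2(E)$, $\theta=\nabla\phi(X)$ and $\P\in\Pi(\tilde c)$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\log V_T^\theta=\phi(X_T)-\phi(X_0)-\frac12\int_0^T\Tr(\tilde c\,H_\phi)(Z_t)\,dt .
\end{equation}
By tightness and the ergodic property,
\begin{equation}\label{eq:rate}
\frac1T\log V^\theta_T\to-\frac12\int_F\Tr(\tilde c\,H_\phi)\,d\mu\ \text{ in probability,}\quad\text{provided }\Tr(\tilde c\,H_\phi)\in L^1(\mu).
\end{equation}
If $\tilde c\in\Ccal_\emptyset$, this limit equals $-\frac12\int_E\Tr(AH_\phi)$ by Fubini's theorem. Moreover, with $|\cdot|$ the operator norm,
\begin{equation}\label{eq:trace}
\int_D|\Tr(\tilde c\,H_\phi)|\,p\,dy\le|H_\phi|\Tr A\qquad\text{whenever }\int_D\tilde c\,p\,dy\le A .
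\end{equation}
So \eqref{eq:rate} applies to every $\phi\in C^2_c(E)$ and every $\P\in\Pi$, and \eqref{eq:square} gives
\[
\lambda_\Pi\ge\lambda-\tfrac12\|\nabla\phi-\nabla\hat\phi\|^2,\qquad\phi\in C_c^2(E).
\]
Take $\phi=\varphi_n\,k\arctan(\hat\phi/k)$. Its gradient
\[
k\arctan(\hat\phi/k)\,\nabla\varphi_n+\varphi_n(1+\hat\phi^2/k^2)^{-1}\nabla\hat\phi
\]
tends to $\nabla\hat\phi$ in $\Hcal$ as first $n\to\infty$ and then $k\to\infty$, by Assumption~\ref{ass:nondeg}\ref{it:cut} and dominated convergence. This proves~\ref{it:value}.

\smallskip\noindent\emph{The strategy $\hat\theta$.}
Let $\tilde c\in\Ccal_\emptyset$ satisfy \eqref{eq:I}, and put $h=\Tr(\tilde c\,H_{\hat\phi})$. The two functions $\int_Dh^\pm p\,dy$ are finite by \eqref{eq:trace}, and their difference is $\Tr(AH_{\hat\phi})\in L^1(E)$. One of them is integrable by \eqref{eq:I}, so both are. Thus $h\in L^1(\mu)$, and \eqref{eq:rate} and \eqref{eq:square} give~\ref{it:attain}.
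\end{proof}

\subsection{Necessity of the integrability condition}\label{sec:sharp}

By \eqref{eq:trace}, condition \eqref{eq:I} holds for all $\tilde c\in\Ccal_\emptyset$ if $|H_{\hat\phi}|\Tr A\in L^1(E)$. It also holds if each matrix $H_{\hat\phi}(x)$ is semidefinite, because then $\int_D|\Tr(\tilde c\,H_{\hat\phi})|\,p\,dy=|\Tr(AH_{\hat\phi})|$. This covers the case $d=1$ and the case of concave $e^{\hat\phi}$. In general \eqref{eq:I} can fail (Section~\ref{ex:I}), with the following consequence, proved in Appendix~\ref{app:sharp}.

\begin{prop}[Necessity]\label{prop:sharp}
Suppose that \eqref{eq:I} fails for some $\tilde c\in\Ccal_\emptyset$. Then for every compact $K\subset E$ there is $\P\in\Pi_K$ with $g(\hat\theta;\P)=-\infty$.
\end{prop}

Together with Theorem~\ref{thm:main}, this shows that three statements are equivalent: $g(\hat\theta;\P)=\lambda$ for all $\P\in\Pi_K$; $\hat\theta$ is robust growth-optimal for $\Pi_K$; and \eqref{eq:I} holds on $\Ccal_K$.

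\section{Discussion}\label{sec:disc}

\subsection{Relationship to \cite{IKLT}}

We have not assumed that $D$ is bounded or convex, nor any of the conditions on $c_Y$ in \cite[Assumption~4.1]{IKLT}. Our only standing hypotheses that are not listed there are connectedness of $E$ and smoothness of $A$. The first is mentioned in the introduction to the first arXiv version of \cite{IKLT}; without it no continuous path has occupation density $p$, and $\Pi_K$ is empty. The second is used in the proof of \cite[Proposition~5.2]{IKLT}, which applies to $A$ a result of \cite{KR} for $C^{2,\gamma}$ coefficients. Section~\ref{ex:A} shows that without it there may be no minimizer in $\Dcal$.

In our proof, smoothness of $A$ and Assumption~\ref{ass:nondeg}\ref{it:div} serve only to show that $\hat\phi\in\Dcal$. If both are replaced by local boundedness of $A$, and $\nabla\hat\phi$ is defined as the projection, Theorem~\ref{thm:main}\ref{it:value} remains true. The only change is to mollify the compactly supported $W^{1,2}$ functions $\varphi_nk\arctan(\hat\phi/k)$ in the lower bound.

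\subsection{$K$-modifications}

The models $\P^J$ have the original covariance $c_X$, which is why modifications do not affect the value. The identity $\lambda_{\Pi_0}=\lambda$ is obtained in \cite[Corollary~5.6]{IKLT} only when $A^{-1}\div A$ is a gradient and a further integral is finite. On the other hand, our argument does not produce an exact worst-case model. That is a separate result, \cite[Theorem~5.5]{IKLT}, which we neither use nor reprove.

\section{Examples}\label{sec:ex}

Both examples satisfy all the listed hypotheses of \cite[Theorem~5.1]{IKLT}. The inputs are smooth on $F$, with
\[
D=(0,1),\qquad p(x,y)=q(x)p_Y(y),\qquad p_Y(y)=30y^2(1-y)^2 .
\]
In \cite[Assumption~4.1]{IKLT} take $c_Y=1$. The conditions there that go beyond our Assumption~\ref{ass:nondeg} hold for the following reasons. The function $p(x,\cdot)$ is the square of a concave function. For fixed $x$, the matrix $c_X$ and its first two $x$-derivatives will be bounded in $y$. Finally $\int_D(p_Y')^2/p_Y<\infty$, so the cutoffs $\psi_n=\beta(n^{-1}\log p_Y)$ satisfy $\int_D(\psi_n')^2p_Y\to0$.

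\subsection{The averaged covariance need not be smooth}\label{ex:A}

Let $E=\R$, let $q$ be the standard normal density, and let $c_X=1+y^{-1}\kappa(x/y)^2$ with $0\ne\kappa\in C_c^\infty((1,2))$. Each of $c_X-1$, $|\partial_xc_X|$, $|\partial_x^2c_X|$ and $(\partial_xc_X)^2/c_X$ is at most a constant times $y^{-3}1_{\{y<x<2y\}}$. This function is $\mu$-integrable, and bounded in $y$ for fixed $x$. Hence Assumption~\ref{ass:nondeg} holds, with $\varphi_n=\beta(\cdot/n)$. We have $A/q=1$ for $x\le0$, while
\[
\frac{A(x)}{q(x)}=1+30x^2\int_1^2t^{-3}(1-x/t)^2\kappa(t)^2\,dt,\qquad 0<x<1 .
\]
So $A$ is $C^1$ but not $C^2$. If $\phi$ minimized $\int_EAH_\phi$ over $\Dcal$, compactly supported variations would give $A''=2(A\phi')'$ in distributions. The right side is continuous, a contradiction. Thus there is no minimizer.

\subsection{The candidate strategy need not be optimal}\label{ex:I}

Let $E=\R^2\setminus\{0\}$ and $c_X=I_2$. With $r=|x|$, let $q$ be a smooth positive radial density on $E$ that equals $\log\log(1/r)$ for small $r$ and $e^{-r}$ for large $r$. Near the origin,
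\[
|\nabla q|^2=-\Delta q=\frac1{r^2\log^2r},\qquad
\partial_1\partial_2q=\frac{x_1x_2}{r^2}\Big(\Delta q-\frac2{r^2\log r}\Big).
\]
So $|\nabla q|^2/q$ and $\Delta q$ are integrable on $E$, but $\partial_1\partial_2q$ is not. Assumptions~\ref{ass:reg} and~\ref{ass:nondeg} hold, with $A=qI_2$ and $\varphi_n=\beta(n^{-1}\log q)$. Since $\ell_X=\frac12\nabla\log q\in\Gcal$, we get $\hat\phi=\frac12\log q$ and
\[
qH_{\hat\phi}=\frac12\nabla^2q-\frac{\nabla q\nabla q^\top}{4q}.
\]
The trace of this matrix is integrable and its off-diagonal entry is not. Consequently
\[
\tilde c=\begin{pmatrix}1&y-\frac12\\ y-\frac12&1\end{pmatrix}\in\Ccal_\emptyset
\]
has $\Tr(\tilde c\,H_{\hat\phi})\notin L^1(\mu)$. By the last step in the proof of Theorem~\ref{thm:main}, it violates \eqref{eq:I}. Proposition~\ref{prop:sharp} gives $\inf_{\P\in\Pi_K}g(\hat\theta;\P)=-\infty$ for every $K$. The last sentence of \cite[Theorem~5.1]{IKLT} therefore fails here, although $\lambda_{\Pi_K}=\lambda$ still holds.

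\appendix

\section{Proofs for Section~\ref{sec:results}}\label{app}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
For $v\in C_c^1(E;\R^d)$, integrating by parts in $x$ and then integrating over $y$ gives
\begin{equation}\label{eq:ibp}
2(\ell_X,v)_\Hcal=-\int_E\Tr(A\nabla v).
\end{equation}
Fubini's theorem applies because $\ell_X,v\in\Hcal$ and $A$ is locally bounded.

Let $\phi\in\Dcal$. The choice $v=\varphi_n^2\nabla\phi$ yields
\[
\int_E\varphi_n^2\Tr(AH_\phi)=\|\varphi_n\nabla\phi\|^2-2(\varphi_n\ell_X+\nabla\varphi_n,\varphi_n\nabla\phi)_\Hcal .
\]
The left side and $\|\varphi_n\ell_X+\nabla\varphi_n\|$ are bounded in $n$, hence so is $\|\varphi_n\nabla\phi\|$. By Fatou's lemma $\nabla\phi\in\Gcal$. Letting $n\to\infty$ we find $\int_E\Tr(AH_\phi)=\|\nabla\phi\|^2-2(\ell_X,\nabla\phi)_\Hcal$. This is \eqref{eq:square}, since $(\ell_X,\nabla\phi)_\Hcal=(\nabla\hat\phi,\nabla\phi)_\Hcal$.

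It remains to show that $\hat\phi\in\Dcal$. Put $f=\frac12\div\div A\in C^{0,\gamma}(E)$. For $u\in C_c^\infty(E)$, \eqref{eq:ibp} gives
\begin{equation}\label{eq:EL}
\int_Efu=-(\ell_X,\nabla u)_\Hcal=-\int_E\nabla\hat\phi^\top A\nabla u .
\end{equation}
So $\div(A\nabla\hat\phi)=f$ weakly. A $W^{1,2}_{\rm loc}$ solution of such an equation, with $A\in C^{1,\gamma}$ positive definite and $f\in C^{0,\gamma}$, is of class $C^{2,\gamma}$ \cite[Theorems~8.8 and~9.19]{GT}. Hence
\[
\Tr(AH_{\hat\phi})=f-\nabla\hat\phi^\top\div A+\nabla\hat\phi^\top A\nabla\hat\phi .
\]
The last term is integrable. So is the middle one, by Cauchy--Schwarz in $\Hcal$, because \eqref{eq:ibp} says that $\div A=2\int_Dc_X\ell_Xp\,dy$ a.e. As for $f$, when $0\le u\le1$ we get from \eqref{eq:EL} that
\[
\int_Efu=\int_D\int_E\div_x(c_X\ell_Xp)\,u\,dx\,dy\le\int_F(\div_x(c_X\ell_Xp))^+<\infty .
\]
Letting $u\uparrow1_{\{f>0\}}$ shows $f^+\in L^1(E)$. Finally $\int_Ef\varphi_n=-(\ell_X,\nabla\varphi_n)_\Hcal\to0$, so Fatou's lemma gives $\int_Ef^-\le\int_Ef^+$.
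\end{proof}

The next proof uses three textbook facts. They hold for any continuous $c:F\to\S_{++}^{N}$ and locally bounded Borel $b:F\to\R^N$, where $N=d+m$. Write $L=\frac12\Tr(c\nabla^2)+b^\top\nabla$.

\begin{enumerate}[label={\rm(F\arabic*)},itemsep=3pt]
\item\label{F:mp} From each $z\in F$, the equation $dZ=b(Z)\,dt+c^{1/2}(Z)\,dW$ has a weak solution $\P_z$, unique in law, up to the time $\zeta$ of explosion from $F$. These laws form a Markov family. The law of the path stopped on leaving an open $U\Subset F$ depends only on the coefficients on $U$. See \cite[Section~1.13]{P} and \cite[Theorems~7.2.1 and~10.1.1]{SV}.

\item\label{F:pde} Let $U\Subset F$ be open, connected and smooth, with exit time $\tau_U$, and let $f\ge0$ be bounded and Borel. Then $u(z)=\E_z\int_0^{\tau_U}e^{-t}f(Z_t)\,dt$ lies in $W^{2,N+1}(U)\subset C^1(\overline U)$, vanishes on $\partial U$ and solves $u-Lu=f$ a.e.\ in $U$. This is \cite[Theorem~9.15]{GT} combined with the It\^o--Krylov formula \cite[Section~2.10]{K}. By the strong maximum principle \cite[Theorem~9.6]{GT}, $u>0$ in $U$ unless $f=0$ a.e.\ in $U$.

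\item\label{F:erg} Let $P_tf(z)=\E_z[f(Z_t);t<\zeta]$. Suppose that $\mu$ is invariant for $(P_t)$, and that $\mu(B)\in\{0,1\}$ whenever $P_t1_B=1_B$ $\mu$-a.e.\ for all $t$. Then $Z$ is stationary and ergodic under $\P_\mu=\int\P_z\,\mu(dz)$ \cite[Theorem~3.2.4]{DZ}. By Birkhoff's theorem, the time averages of each $h\in L^1(\mu)$ converge a.s.\ to $\int h\,d\mu$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Let $U_k\Subset F$ be smooth connected open sets increasing to $F$. Fix a Borel $f:F\to[0,1]$, and let $u_k$ be the function in \ref{F:pde} for $U_k$, extended by zero. Then $0\le u_k\le1$ and
\[
u_k\uparrow Rf:=\int_0^\infty e^{-t}P_tf\,dt .
\]
Write $\Ecal(u,v)=\int_F\nabla u^\top c\,\nabla v\,p$. The drift in \eqref{eq:sde} is such that $pLu=\frac12\div(pc\nabla u)+J^\top\nabla u$. Since $\div J=0$, integration by parts gives, for $v\in C^1(\overline U_k)$ vanishing on $\partial U_k$ and extended by zero,
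\[
\int_Fv(f-u_k)\,d\mu=\frac12\Ecal(u_k,v)+\int_Fu_k\,J^\top\nabla v .
\]
For $v=u_k$ the last term is $\frac12\int_FJ^\top\nabla(u_k^2)=0$ and the left side is at most $\frac14$. Hence $\Ecal(u_k,u_k)\le1$. For $v=\chi_n$ and $k$ large, Cauchy--Schwarz then yields
\[
\Big|\int_F\chi_n(f-u_k)\,d\mu\Big|\le\bigg(\frac12+\Big(\int_FJ^\top(cp)^{-1}J\Big)^{1/2}\bigg)\,\Ecal(\chi_n,\chi_n)^{1/2}.
\]
The constant is finite because $J$ has compact support. Let $k\to\infty$ and then $n\to\infty$. By \eqref{eq:cutoff},
\begin{equation}\label{eq:inv}
\int_FRf\,d\mu=\int_Ff\,d\mu .
\end{equation}

With $f=1$, \eqref{eq:inv} says $\E_\mu[e^{-\zeta}]=0$, so there is no explosion under $\P_\mu$. With $P_sf$ in place of $f$, it says that $\alpha(s)=\int_FP_sf\,d\mu$ satisfies $\alpha(s)=e^s\int_s^\infty e^{-t}\alpha(t)\,dt$ for all $s\ge0$. So $\alpha$ is $C^1$ with $\alpha'=0$, and $\mu$ is invariant.

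Suppose that $\mu(B)>0$ and $P_t1_B=1_B$ a.e.\ for all $t$. Then $1_B=R1_B$ a.e., while $R1_B>0$ everywhere by \ref{F:pde}. Thus $\mu(B)=1$, and \ref{F:erg} applies. Stationarity gives tightness, so $\P_\mu\in\Pi(\tilde c)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:sharp}}\label{app:sharp}

The idea is to move covariance that favours $\hat\theta$ to factor values which the process is unlikely to have visited yet, and to repeat this on longer and longer time scales.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $H=H_{\hat\phi}$ and $h=\Tr(\tilde c\,H)$. As \eqref{eq:I} fails, $\int_Fh^-d\mu=\infty$. By \eqref{eq:trace}, the integral stays infinite over $(E\setminus C)\times D$ for any compact $C\subset E$. So there are smooth functions $0\le\sigma\le\frac12$, compactly supported in that set, with $\int_F\sigma h\,d\mu$ arbitrarily negative. Then $S=\int_D\sigma\tilde c\,p\,dy$ is Lipschitz with compact support in $E\setminus C$, satisfies $0\le S\le A/2$, and has $\int_E\Tr(SH)=\int_F\sigma h\,d\mu$.

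Fix a smooth positive probability density $w_0$ on $D$, an open $E_0\Subset E$ containing $K$, and $\eta\in C_c^\infty(E_0)$ with $0\le\eta\le1$ and $\eta=1$ on $K$. As in \cite[Appendix~C]{IKLT}, start from
\[
c_0=\eta c_X+(1-\eta)Aw_0/p\in\Ccal_K .
\]
Suppose that $c_{k-1}\in\Ccal_K$ equals $Aw_0/p$ for $x$ outside an open set $E_{k-1}\Subset E$ containing $K$. Choose $S_k$ as above, with $C=\overline E_{k-1}$ and $\lambda+\frac12\int_E\Tr(S_kH)<-k$, and put
\[
c_k'=c_{k-1}-S_kw_0/p .
\]
This field is positive definite and locally Lipschitz, with $\int_Dc_k'p\,dy=A-S_k\le A$. Let $\Q_k\in\Pi(c_k')$ be the law from Proposition~\ref{prop:diff} with $J=0$. Since $c_k'=Aw_0/p$ for $x$ outside a compact set, \eqref{eq:trace} and $\hat\phi\in\Dcal$ give $\Tr(c_k'H)\in L^1(\mu)$. By \eqref{eq:rate},
\[
T^{-1}\log V_T^{\hat\theta}\to\lambda+\frac12\int_E\Tr(S_kH)<-k\quad\text{in $\Q_k$-probability.}
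\]
Hence there are $T_k\ge k$ and open sets $E_k\Subset E$, $D_k\Subset D$ such that
\[
\Lambda_k=\{\log V^{\hat\theta}_{T_k}<-kT_k,\ Z_t\in E_k\times D_k\text{ for all }t\le T_k\}
\]
has $\Q_k(\Lambda_k)\ge\frac12$. Enlarge $E_k$ so that it contains $\overline E_{k-1}$, the support of $S_k$, and the $k$th member of a fixed compact exhaustion of $E$. Pick a probability density $w_k\in C_c^\infty(D\setminus\overline D_k)$ and set
\[
c_k=c_k'+S_kw_k/p .
\]
Then $c_k\in\Ccal_K$, and $c_k=Aw_0/p$ for $x\notin E_k$, so the induction continues.

For $j\ge k$ we have $c_j=c_k$ on $E_k\times D$. The limit $c_\infty=\lim_jc_j$ therefore belongs to $\Ccal_K$, and it equals $c_k'$ on $E_k\times D_k$. Let $\P\in\Pi_K$ be the law from Proposition~\ref{prop:diff} for $c_\infty$ and $J=0$. By \ref{F:mp}, $\P$ and $\Q_k$ agree until $Z$ leaves $E_k\times D_k$. Up to that time, \eqref{eq:ito} expresses $\log V^{\hat\theta}$ by the same functional of the path under both laws. Thus $\P(\Lambda_k)\ge\frac12$ for all $k$, which forces $g(\hat\theta;\P)=-\infty$.
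\end{proof}

\end{document}
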